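\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\app}{\mathit{app}}
\newcommand{\RU}{\mathcal{RU}}

\title{Deciding Quantifier-Free Algebraic Constraints on\\Smooth Functions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ratschan proved that satisfiability is decidable for quantifier-free formulas over smooth real functions that use evaluation, partial differentiation, and addition and multiplication of real numbers. His main theorem says that the functions and their derivatives may be treated as uninterpreted symbols over a real closed field. We prove this by replacing each function with a polynomial with unknown coefficients. The argument consists of Tarski's theorem and one interpolation formula. It needs neither theory combination nor congruence closure, and it yields a sharp bound on the degree of a polynomial solution. We also give short proofs of Ratschan's results on detecting robust satisfiability when real variables are quantified. With computable function symbols, these results concern bounded, negation-free formulas.
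\end{abstract}

\section{Introduction}

A quantifier-free formula inspects a smooth function only through finitely many values of the function and of its derivatives. Ratschan~\cite[Theorem~1 and Corollary~1]{Ratschan} turned this observation into a decision procedure for formulas whose arithmetic consists of addition and multiplication. His proof splits the formula into an arithmetical and an uninterpreted part, builds a model for each, embeds one model into the other, and extends the resulting partial functions to smooth ones.

There is no need to split the formula. Finitely many values can be matched by a polynomial of bounded degree, over any field of characteristic zero. Such a polynomial is just a tuple of field elements, to which Tarski's theorem applies directly. This leads to the following contributions:
\begin{itemize}
\item We prove Ratschan's main theorem and its decidability corollary in less than a page. The proof also shows that a satisfiable formula of this fragment with $N$ evaluation and differentiation symbols has a solution in polynomials of degree less than~$N$.
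\item We prove his results on detecting robust satisfiability of formulas with quantified real variables, both in the algebraic case and for bounded, negation-free formulas with computable function symbols. In the second case, uniform convergence replaces all explicit error estimates.
\item We show that trying polynomials of increasing degree detects satisfiability of a conjunction of formulas from these three classes, provided some solution is robust for the conjuncts from the last two. The corresponding assertion in~\cite{Ratschan} asks for rational coefficients, and we give a counterexample to that version.
\end{itemize}
The gain is in the proofs. We make no claim about running time.

Section~\ref{sec:related} describes earlier work, and Section~\ref{sec:lang} fixes the language. Section~\ref{sec:qf} contains the entire proof of the main theorem. Sections~\ref{sec:scalar}--\ref{sec:comb} treat quantifiers, computable function symbols and conjunctions. Section~\ref{sec:disc} compares the proofs, and Section~\ref{sec:concl} concludes.

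\section{Related Work}
\label{sec:related}

The language, the notions of robustness, and the algorithms of Sections~\ref{sec:scalar} and~\ref{sec:comp} are due to Ratschan~\cite{Ratschan}, whose extended version we follow in numbering results. His proof of the main theorem rests on the Nelson--Oppen combination method~\cite{NO79} and on congruence closure~\cite{NO80}. We know of no other proof in the literature. A different classical way to eliminate uninterpreted symbols is Ackermann's reduction~\cite{Ackermann}, to which we return in Section~\ref{sec:disc}.

The closest work in method is that of Cantone, Cincotti and Gallo~\cite{CCG}, who reduce a quantifier-free theory of continuous functions to Tarski's algebra through parametric canonical models. Buriola et al.~\cite{Buriola} treat $C^n$ functions. These languages have predicates that constrain a function on a whole interval, but only allow functions of one argument. Combining a polynomial template with quantifier elimination is also an established technique~\cite{BJO}, and Ratschan~\cite[Section~8]{Ratschan} discusses templates of increasing degree for robust formulas. Our point is that a single template, whose degree can be read off the input, proves his quantifier-free theorem.

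The tools from interpolation and approximation are classical, although we include proofs. Lemma~\ref{lem:interp} is a form of multivariate Hermite interpolation, with a degree bound of the kind usually attributed to Severi; see~\cite{Lorentz} for a survey. Lemma~\ref{lem:approx} uses the standard device of approximating a high derivative and integrating, which also appears in Peet's work~\cite{Peet}. The correction of an approximant by an interpolant in Section~\ref{sec:comb} goes back to Walsh; see~\cite{Deutsch} for a general form.

\section{Formal Syntax and Semantics}
\label{sec:lang}

\emph{Scalar variables} range over $\RR$, and \emph{function variables} of arity $n$ range over $C^\infty(\RR^n)$. Terms are built from scalar variables and rational constants using $+$, $\times$, unary symbols such as $\sin$ from a finite set $\Omega$, and \emph{app-terms}
\[\app(\partial_{i_1}\cdots\partial_{i_r}X,t_1,\dots,t_n).\]
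We abbreviate such a term to $\app(\partial^\beta X,\mathbf t)$, where $\beta\in\NN_0^n$ counts how often each $\partial_i$ occurs, so that $|\beta|=r$. It denotes the value of the partial derivative $D^\beta X$ at $\mathbf t=(t_1,\dots,t_n)$.

Atoms compare two terms by $=,\leq,<,\geq$ or $>$. Formulas are built from atoms using $\wedge,\vee,\neg$ and quantifiers over scalar variables. A formula is \emph{function-algebraic} if it contains no symbol from $\Omega$, and \emph{arithmetical} if it also contains no app-term. It is \emph{satisfiable} ($\mathcal F$-satisfiable in~\cite{Ratschan}) if some assignment $\alpha$ of real numbers and smooth functions makes it true.

Like~\cite{Ratschan}, we use Tarski's theorem~\cite{Tarski}:
\begin{quote}
\emph{An arithmetical formula that is satisfiable in one real closed field is satisfiable in all of them, and it is decidable whether this is the case.}
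\end{quote}
Section~\ref{sec:qf} depends on no other cited result.

\section{Quantifier-Free Case}
\label{sec:qf}

Consider the formula $\app(X,t)=0\wedge\app(\partial_1X,t+1)>t$. It has a solution $X(v)=c_0+c_1v+c_2v^2$ exactly if the arithmetical formula
\[c_0+c_1t+c_2t^2=0\;\wedge\;c_1+2c_2(t+1)>t\]
is satisfiable. We will see that such a test loses no satisfiable quantifier-free formula once the degree is large enough.

For a function-algebraic formula $\phi$ and $d\in\NN_0$, give each function variable $X$ the \emph{template}
\[P_X(v)=\sum_{|\gamma|<d}c_{X,\gamma}\,v^\gamma,\]
whose coefficients are fresh scalar variables. Let $\Pi_d(\phi)$ be the arithmetical formula obtained by replacing, from the inside out, every $\app(\partial^\beta X,\mathbf t)$ with $(D^\beta P_X)(\mathbf t)$. Derivatives of polynomials are formal, and so make sense over any field.

Ratschan's translation $\tau(\phi)$ instead replaces $\app(\partial^\beta X,\mathbf t)$ with $X_\beta(\mathbf t)$, where $X_\beta$ is a new function symbol.\footnote{In~\cite{Ratschan} the new symbol is indexed by $i_1,\dots,i_r$. These indices must be read up to order, since $\app(\partial_1\partial_2X,0,0)<\app(\partial_2\partial_1X,0,0)$ is unsatisfiable.} The result is \emph{$\RU$-satisfiable} if it holds in some real closed field $R$, for some values of the scalar variables and some interpretation of the $X_\beta$ by arbitrary functions $R^n\to R$.

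\begin{theorem}
\label{thm:main}
Let $\phi$ be a quantifier-free, function-algebraic formula in which the symbols $\app$ and $\partial_i$ occur at most $d$ times in total. The following are equivalent:
\begin{enumerate}
\item[(a)] $\phi$ is satisfiable.
\item[(b)] $\tau(\phi)$ is $\RU$-satisfiable.
\item[(c)] $\Pi_d(\phi)$ is satisfiable in $\RR$.
\end{enumerate}
\end{theorem}

The equivalence of (a) and (b) for conjunctive formulas is~\cite[Theorem~1]{Ratschan}. The proof needs one lemma.

\begin{lemma}
\label{lem:interp}
Let $R$ be a field of characteristic zero, let $(a_1,\beta_1),\dots,(a_m,\beta_m)$ be distinct elements of $R^n\times\NN_0^n$ with $\sum_i(|\beta_i|+1)\leq d$, and let $y_1,\dots,y_m\in R$. Then some polynomial $p\in R[v_1,\dots,v_n]$ of total degree less than $d$ satisfies $D^{\beta_i}p(a_i)=y_i$ for all $i$.
\end{lemma}

\begin{proof}
We use induction on $m$, taking $p=0$ for $m=0$. Number the pairs so that $|\beta_m|$ is maximal, and write $(a,\beta)$ for $(a_m,\beta_m)$. For each $i$ with $a_i\neq a$, choose a polynomial $\ell_i$ of degree one with $\ell_i(a_i)=0$ and $\ell_i(a)=1$. The polynomial
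\[h(v)=\frac{(v-a)^\beta}{\beta!}\prod_{i\,:\,a_i\neq a}\ell_i(v)^{|\beta_i|+1}\]
has degree less than $d$. Its Taylor expansion at a point $a_i\neq a$ has only terms of degree greater than $|\beta_i|$. Its Taylor expansion at $a$ is $(v-a)^\beta/\beta!$ plus terms of degree greater than $|\beta|$. Since the pairs are distinct and $|\beta|$ is maximal, $D^{\beta_i}h(a_i)$ is $0$ for $i<m$ and $1$ for $i=m$. By induction, some $q$ of degree less than $d$ meets the first $m-1$ conditions. Then $p=q+(y_m-D^\beta q(a))\,h$ meets all of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a)$\Rightarrow$(b). Take $R=\RR$ and interpret $X_\beta$ as $D^\beta X$.

(b)$\Rightarrow$(c). Let $I$ be an interpretation over a real closed field $R$ that satisfies $\tau(\phi)$. For each function variable $X$, consider the set of pairs $(I(\mathbf t),\beta)$ such that $X_\beta(\mathbf t)$ occurs in $\tau(\phi)$. Each occurrence accounts for $|\beta|+1$ of the at most $d$ symbols counted in $\phi$. So Lemma~\ref{lem:interp} gives a polynomial $p_X$ over $R$, of degree less than $d$, with
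\[D^\beta p_X(a)=I(X_\beta)(a)\quad\text{for every pair $(a,\beta)$ in this set.}\]
Reinterpret every $X_\beta$ as $D^\beta p_X$. By induction on terms, no term in $\tau(\phi)$ changes its value, so $\tau(\phi)$ stays true. This says that the coefficients of the $p_X$, together with the scalar values of $I$, satisfy $\Pi_d(\phi)$ in $R$. By Tarski's theorem, $\Pi_d(\phi)$ is satisfiable in $\RR$.

(c)$\Rightarrow$(a). Real values of the coefficients that satisfy $\Pi_d(\phi)$ turn the templates into smooth functions that satisfy $\phi$.
\end{proof}

Since $\Pi_d(\phi)$ can be computed from $\phi$, and Tarski's theorem decides (c), we obtain~\cite[Corollary~1]{Ratschan}:

\begin{corollary}
Satisfiability of quantifier-free, function-algebraic formulas is decidable.
\end{corollary}

In the satisfiable case one can also compute a solution: the real algebraic numbers form a real closed field, so it suffices to search through them for a solution of $\Pi_d(\phi)$. The degree bound is sharp for every $d\geq1$, because $\app(\partial_1^{d-1}X,0)=1$ has no polynomial solution of degree less than $d-1$.

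\section{Scalar Quantification}
\label{sec:scalar}

With quantifiers, polynomials no longer suffice. For instance,
\[\app(X,0)=1\;\wedge\;\forall t\,.\,\app(\partial_1X,t)=\app(X,t)\]
defines the exponential function. They do suffice if some solution tolerates small perturbations.

\begin{definition}
\label{def:sem}
An assignment $\alpha$ satisfies $\chi$ \emph{semantically robustly} if there are $k\in\NN_0$, $\varepsilon>0$ and compact sets $K_n\subseteq\RR^n$ such that $\alpha'\models\chi$ whenever $\alpha'$ has the same scalar values as $\alpha$ and
\[\sup_{K_n}|D^\beta\alpha'(X)-D^\beta\alpha(X)|<\varepsilon\]
for all $|\beta|\leq k$ and all function variables $X$ of $\chi$, where $n$ is the arity of $X$.
\end{definition}

Robust satisfiability with respect to the metric $d^=\times d^k_K$ of~\cite{Ratschan} provides such an assignment.\footnote{The norm in~\cite{Ratschan} is printed with an infimum, which we read as a supremum. The literal reading would only make the robustness hypothesis stronger.}

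Let $\pi_0,\pi_1,\dots$ effectively enumerate the assignments of polynomials with rational coefficients to the function variables of the input. Write $\chi[\pi]$ for the arithmetical formula obtained by substituting $\pi$ into a function-algebraic $\chi$. \emph{Algorithm~1} of~\cite{Ratschan} tests $\chi[\pi_0],\chi[\pi_1],\dots$ for satisfiability, and answers ``satisfiable'' at the first success. This answer is clearly correct.

\begin{theorem}[{\cite[Theorem~2]{Ratschan}}]
\label{thm:scalar}
Algorithm~1 terminates on every function-algebraic formula that some assignment satisfies semantically robustly.
\end{theorem}

For smooth functions, write $f_j\to f$ if $D^\beta f_j$ converges to $D^\beta f$ uniformly on compact sets, for every $\beta$. For assignments, write $\alpha_j\to\alpha$ if all $\alpha_j$ have the scalar values of $\alpha$, and $\alpha_j(X)\to\alpha(X)$ for every function variable $X$ of the input. We use the Weierstrass theorem: a continuous function on a compact cube is a uniform limit of polynomials. By rounding, their coefficients may be taken rational.

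\begin{lemma}
\label{lem:approx}
For every $f\in C^\infty(\RR^n)$ there are polynomials $q_j$ with rational coefficients such that $q_j\to f$.
\end{lemma}

\begin{proof}
Fix $j\geq1$, and let $Q=[-j-1,j+1]^n$ and $\kappa=(j,\dots,j)$. Multiply $f$ by a cutoff function to get a smooth $g$ that equals $f$ near $[-j,j]^n$ and has support in the interior of $Q$. Let $J^\gamma$ be the operator that integrates $\gamma_l$ times in the $l$-th variable, for each $l$, always starting at $-j-1$. Then $g=J^\kappa D^\kappa g$. Hence, for every polynomial $r$ and every $\beta$ with $|\beta|\leq j$,
\[\sup_Q|D^\beta(g-J^\kappa r)|=\sup_Q|J^{\kappa-\beta}(D^\kappa g-r)|\leq(2j+2)^{nj}\sup_Q|D^\kappa g-r|.\]
Choose $r$ with rational coefficients so that the right-hand side is less than $1/j$, and put $q_j=J^\kappa r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
Let $\alpha$ satisfy $\chi$ semantically robustly. Lemma~\ref{lem:approx} gives assignments $\alpha_j\to\alpha$ of polynomials with rational coefficients. For large $j$ we have $\alpha_j\models\chi$, and the polynomials of $\alpha_j$ occur in the enumeration.
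\end{proof}

This is Ratschan's density argument. We have only supplied a direct proof of the density.

\section{General Computable Function Symbols}
\label{sec:comp}

Now allow the symbols of $\Omega$. As in~\cite{Ratschan}, we assume that for $\omega\in\Omega$ and $j\in\NN_0$ one can compute a polynomial $p_{\omega,j}$ with rational coefficients such that $|p_{\omega,j}-\omega|\leq2^{-j}$ on $[-2^j,2^j]$. In particular, $\omega$ is continuous.

\subsection{Checking Satisfiability}

We use Ratschan's encoding of the approximation error. Let $A$ be an atom $t\bowtie t'$. List the occurrences of symbols from $\Omega$ in $A$ as $\omega_1(s_1),\dots,\omega_r(s_r)$, inner ones before outer ones. For a subterm $u$ of $A$, let $u^{(j)}$ result from replacing each $\omega_i(s_i)$ with $p_{\omega_i,j}(s_i^{(j)})+\xi_i$, where the $\xi_i$ are fresh variables. Define $A^{(j)}$ to be
\[\forall\xi_1,\dots,\xi_r\in[-2^{-j},2^{-j}]\;.\;\Bigl(t^{(j)}\bowtie t'^{(j)}\;\wedge\;\bigwedge_{i=1}^r-2^j\leq s_i^{(j)}\leq2^j\Bigr).\]
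For $r=0$ this is $A$ itself. Replacing every atom $A$ of a formula $\theta$ with $A^{(j)}$ gives a function-algebraic formula $\theta^{(j)}$. In round $j=0,1,\dots$, \emph{Algorithm~2} of~\cite{Ratschan} tests $\theta^{(j)}[\pi_0],\dots,\theta^{(j)}[\pi_j]$, and it answers ``satisfiable'' at the first success.

Call $\theta$ \emph{admissible} if no symbol of $\Omega$ occurs under a negation. For such inputs the answer is correct:

\begin{lemma}
\label{lem:sound}
If $\theta$ is admissible and $\alpha\models\theta^{(j)}$, then $\alpha\models\theta$.
\end{lemma}

\begin{proof}
Conjunction, disjunction and quantifiers are monotone, so it suffices to treat an atom $A$. We choose $\xi_1,\xi_2,\dots$ in $[-2^{-j},2^{-j}]$ in turn, so that the replacement of each $\omega_i(s_i)$ has the value $\alpha(\omega_i(s_i))$. Once $\xi_1,\dots,\xi_{i-1}$ are chosen, $s_i^{(j)}$ has the value $a=\alpha(s_i)$. Instantiating the remaining error variables of $A^{(j)}$ by zero shows $|a|\leq2^j$. So $\xi_i=\omega_i(a)-p_{\omega_i,j}(a)$ is a permitted choice. After all choices, $t^{(j)}\bowtie t'^{(j)}$ says that $\alpha\models A$.
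\end{proof}

\subsection{Robust Completeness}

\begin{definition}
A \emph{bounded, negation-free} formula $\psi$ is built from atoms $t\leq0$ and $t<0$ using $\wedge$, $\vee$ and quantifiers over compact intervals with rational endpoints. An assignment satisfies $\psi$ \emph{robustly} if, for some $\delta>0$, it satisfies the formula $\psi_{-\delta}$ in which these atoms have right-hand side $-\delta$.
\end{definition}

\begin{theorem}[{cf.~\cite[Corollary~5]{Ratschan}}]
\label{thm:comp}
Algorithm~2 terminates on every bounded, negation-free formula that some assignment satisfies robustly.
\end{theorem}

\begin{lemma}
\label{lem:conv}
If $\alpha$ satisfies a bounded, negation-free formula $\psi$ robustly and $\alpha_j\to\alpha$, then $\alpha_j\models\psi^{(j)}$ for all large $j$.
\end{lemma}

\begin{proof}
Let $\alpha\models\psi_{-\delta}$, and fix an occurrence of an atom $A$ in $\psi$, with left-hand side $t$. The variables quantified above it range over a compact box $B$. We claim that for every subterm $u$ of $t$, the difference $\alpha_j(u^{(j)})-\alpha(u)$ tends to zero, uniformly over $B$ and over all $|\xi_i|\leq2^{-j}$.

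For variables and constants the difference is zero. Otherwise $u$ applies a continuous function $g$ to terms $u_1,\dots,u_n$, and $u^{(j)}$ applies a function $g_j$ to $u_1^{(j)},\dots,u_n^{(j)}$, possibly adding some $\xi_i$. The pair $(g,g_j)$ is one of
\[(+,+),\qquad(\times,\times),\qquad(D^\beta\alpha(X),D^\beta\alpha_j(X)),\qquad(\omega,p_{\omega,j}).\]
The values $\alpha(u_i)$ are bounded on $B$. So, by induction, both argument tuples eventually lie in one compact set, and their distance tends uniformly to zero. On that set $g$ is uniformly continuous and $g_j$ converges uniformly to $g$. This proves the claim.

For large $j$ it follows that $|\alpha_j(s_i^{(j)})|\leq2^j$ and $|\alpha_j(t^{(j)})-\alpha(t)|<\delta$, throughout $B$ and for all permitted $\xi_i$. Hence $A^{(j)}$ holds under $\alpha_j$ at every point of $B$ where $\alpha(t)\leq-\delta$. There are finitely many atoms, so monotonicity gives $\alpha_j\models\psi^{(j)}$ for large $j$.
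\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Let $\alpha$ satisfy $\psi$ robustly, and take assignments $\alpha_i\to\alpha$ from Lemma~\ref{lem:approx}. Let $\sigma(j)$ be the largest $i\leq j$ such that the polynomials of $\alpha_i$ form one of $\pi_0,\dots,\pi_j$. This is defined for large $j$ and tends to infinity. Thus $\alpha_{\sigma(j)}\to\alpha$, and by Lemma~\ref{lem:conv} round $j$ succeeds for large $j$.
\end{proof}

\section{Combination}
\label{sec:comb}

One often wants to add exact quantifier-free conditions, such as initial values, to a robust formula. Rational coefficients are then insufficient. The formula
\[\app(X,0)\times\app(X,0)=2\]
is satisfiable, but a polynomial with rational coefficients has a rational value at $0$. Hence neither of the two algorithms terminates on it, and Theorem~6 of~\cite{Ratschan} and its corollaries fail as stated. Templates remove the obstacle. Let \emph{Algorithm~3} test $\Pi_j(\theta^{(j)})$ for $j=0,1,\dots$, answering ``satisfiable'' at the first success. By Lemma~\ref{lem:sound}, this answer is correct for admissible~$\theta$.

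\begin{theorem}
Let $\phi$ be quantifier-free and function-algebraic, let $\chi$ be function-algebraic, and let $\psi$ be bounded and negation-free. Suppose that one assignment $\alpha$ satisfies $\phi$, satisfies $\chi$ semantically robustly, and satisfies $\psi$ robustly. Then Algorithm~3 terminates on $\theta=\phi\wedge\chi\wedge\psi$.
\end{theorem}

\begin{proof}
Fix a function variable $X$ of $\theta$ and let $f=\alpha(X)$. List as $(a_i,\beta_i)$ the distinct pairs $(\alpha(\mathbf t),\beta)$ such that $\app(\partial^\beta X,\mathbf t)$ occurs in $\phi$. Lemma~\ref{lem:interp} gives real polynomials $h_i$ for which $D^{\beta_l}h_i(a_l)$ is $1$ if $l=i$ and $0$ otherwise. With $q_j\to f$ from Lemma~\ref{lem:approx}, put
\[\alpha_j(X)=q_j+\sum_iD^{\beta_i}(f-q_j)(a_i)\,h_i.\]
Do this for every $X$, keeping the scalar values of $\alpha$. The factors in front of the $h_i$ tend to zero, so $\alpha_j\to\alpha$. Moreover, $D^{\beta_i}\alpha_j(X)$ agrees with $D^{\beta_i}f$ at $a_i$. So every term of $\phi$ keeps its value, and $\alpha_j\models\phi$.

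Let $\sigma(j)$ be the largest $i\leq j$ such that the polynomials of $\alpha_i$ have degree less than $j$. Again $\sigma(j)$ is defined for large $j$, and $\alpha_{\sigma(j)}\to\alpha$. By Definition~\ref{def:sem} and Lemma~\ref{lem:conv}, for large $j$ the assignment $\alpha_{\sigma(j)}$ satisfies $\phi\wedge\chi\wedge\psi^{(j)}$, which is $\theta^{(j)}$. Its coefficients and scalar values then satisfy $\Pi_j(\theta^{(j)})$.
\end{proof}

\section{Discussion}
\label{sec:disc}

Both the original proof of the main theorem and the one in Section~\ref{sec:qf} use Tarski's theorem and interpolation at finitely many points. The original proof additionally uses stable infiniteness, variable abstraction, the Nelson--Oppen theorem, the term model produced by congruence closure, and an embedding of that model into $\RR$ that is compatible with the arithmetical model. It interpolates with bump functions, and it reaches arbitrary Boolean structure by splitting disjunctions. None of these steps occurs in Section~\ref{sec:qf}.

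The saving comes from interpolating \emph{before} passing to the real numbers. If one passes to $\RR$ first, the uninterpreted symbols have to be eliminated by a separate argument. Ackermann's reduction could serve for this in place of Nelson--Oppen, but one would still need its consistency constraints and its correctness proof, followed by interpolation. Polynomial interpolation works in the given real closed field, so it eliminates the symbols and supplies smoothness in the same step.

A solver may still prefer $\tau(\phi)$. For a function of arity $n$, the template has $\binom{n+d-1}{n}$ coefficients, which can be exponential in the length of the input.

\section{Conclusion}
\label{sec:concl}

Quantifier-free, function-algebraic formulas are decidable because every satisfiable one has a polynomial solution of known degree. For the robust formulas considered here we have no such bound, but approximation guarantees that some degree works. In both cases, the test that remains is a formula about real numbers.

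\begin{thebibliography}{99}

\bibitem{Ackermann}
W.~Ackermann.
\emph{Solvable Cases of the Decision Problem}.
North-Holland, 1954.

\bibitem{BJO}
C.~E. Brown, M.~Janota, and M.~Ol\v{s}\'ak.
Symbolic computation for all the fun.
arXiv:2404.12048, 2024.

\bibitem{Buriola}
G.~Buriola, D.~Cantone, G.~Cincotti, E.~G. Omodeo, and G.~T. Spart\`a.
Some decidability issues concerning $C^n$ real functions.
\emph{CEUR Workshop Proceedings}, 3733, 2024.

\bibitem{CCG}
D.~Cantone, G.~Cincotti, and G.~Gallo.
Decision algorithms for fragments of real analysis. I. Continuous functions with strict convexity and concavity predicates.
\emph{Journal of Symbolic Computation}, 41, 2006.

\bibitem{Deutsch}
F.~Deutsch.
Simultaneous interpolation and approximation in topological linear spaces.
\emph{SIAM Journal on Applied Mathematics}, 14, 1966.

\bibitem{Lorentz}
R.~A. Lorentz.
Multivariate Hermite interpolation by algebraic polynomials: a survey.
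\emph{Journal of Computational and Applied Mathematics}, 122, 2000.

\bibitem{NO79}
G.~Nelson and D.~C. Oppen.
Simplification by cooperating decision procedures.
\emph{ACM Transactions on Programming Languages and Systems}, 1(2), 1979.

\bibitem{NO80}
G.~Nelson and D.~C. Oppen.
Fast decision procedures based on congruence closure.
\emph{Journal of the ACM}, 27(2), 1980.

\bibitem{Peet}
M.~M. Peet.
Exponentially stable nonlinear systems have polynomial Lyapunov functions on bounded regions.
\emph{IEEE Transactions on Automatic Control}, 54(5), 2009.

\bibitem{Ratschan}
S.~Ratschan.
Deciding predicate logical theories of real-valued functions.
arXiv:2306.16505. Extended and revised version of the paper in \emph{Proceedings of MFCS 2023}.

\bibitem{Tarski}
A.~Tarski.
\emph{A Decision Method for Elementary Algebra and Geometry}.
University of California Press, second edition, 1951.

\end{thebibliography}

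\end{document}
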